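# Does the Even Split Survive a Copy? A Short Proof of the Invariance Criterion for Nash Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash averaging rates agents against the maximum-entropy equilibrium of an antisymmetric game. Anonymous (2026) characterized when an exact copy of an agent leaves that equilibrium in place. Their proof first optimizes over all ways of dividing probability between the agent and its copy, and separately determines the support of the equilibrium. We prove the full theorem without either step. We apply the first-order test for a maximum directly to the even split, in the duplicated game. The criterion then follows from the identity $\log(2/x)=\log(1/x)+\log 2$. The proof covers every antisymmetric matrix and every copied agent, including agents of probability zero. The tilt formula and the support lemma, which the earlier proof needs as inputs, follow afterwards in a few lines.

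## 1 Introduction

Take a league of three agents. Agents 1 and 2 draw, and agent 3 scores $-1$ against agent 1 and draws with agent 2. Nash averaging (Balduzzi et al., 2018) considers the mixtures of agents that nobody beats on average, called equilibria, and rates everyone against the one with the most entropy. Here that mixture puts $1/2$ on each of agents 1 and 2, so agent 3 is rated $-1/2$.

Now let agent 1 enter twice. If the copy made no difference, the two entrants would receive $1/4$ each and agent 2 would keep $1/2$. We can reject this *even split* without solving the new game. Shifting probability from agent 2 to either entrant preserves equilibrium and raises entropy at the rate $\log 4-\log 2>0$. The maximizer must therefore lie elsewhere. In fact it gives $1/3$ to each of the three, and agent 3 drops to $-2/3$.

Anonymous (2026, Theorem 2) found the exact condition under which the even split is the new maximum-entropy equilibrium. Their proof is the only one we know of. It computes the entropy of an arbitrary split and reduces the duplicated game to a tilted optimization problem on the original equilibria. It then proves a support lemma so that the tilted objective can be differentiated. The example suggests a shorter route: the theorem concerns one explicit candidate, so it should be enough to test that candidate.

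We make two contributions. (1) We prove the criterion this way for every antisymmetric matrix, together with both sufficient conditions and the converse in the relative interior (Theorem 1). The only analytic tools are the derivative of entropy and the first-order test for a concave function, and we include their proofs. (2) The same computation gives the tilt formula for any numbers of exact copies, the support lemma, the linear program that decides the criterion, and the form the criterion takes when inessential agents lose strictly (Corollaries 1 to 3). These results are all due to Anonymous (2026), and our contribution is the proof. Section 3 states them, Section 4 compares the two proofs, and Section 5 reviews earlier work. Appendix A.1 contains the whole proof of the criterion.

## 2 Preliminaries

**Games and equilibria.** Let $A\in\mathbb R^{n\times n}$ be antisymmetric and let $\Delta_n$ be the probability simplex. The equilibria of $A$ form the set
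$$\mathcal P(A)=\{p\in\Delta_n: Ap\preceq 0\},$$
where $\preceq$ compares coordinates. This set is compact and convex, and the minimax theorem makes it nonempty. The entropy $H(p)=-\sum_i p_i\log p_i$, with $0\log 0=0$, is continuous and strictly concave. We write $p^\star(A)$, or just $p^\star$, for its only maximizer on $\mathcal P(A)$. The ratings are the entries of $Ap^\star$. Agent $i$ is *essential* if $q_i>0$ for some $q\in\mathcal P(A)$, and *inessential* if not.

**Merging and splitting.** Fix an agent $k$ and give its copy the index $n+1$. The merge map $\pi:\mathbb R^{n+1}\to\mathbb R^n$ adds coordinate $n+1$ to coordinate $k$. As a matrix, $\pi=[\,I\mid \mathbf e_k\,]$. The duplicated game repeats row and column $k$:
$$A'=\operatorname{dup}_kA=\pi^\top A\,\pi .$$
The even split $\iota p\in\Delta_{n+1}$ has $p_k/2$ in coordinates $k$ and $n+1$ and agrees with $p$ elsewhere, so $\pi\iota p=p$. The copy *leaves the equilibrium in place* if $p^\star(A')=\iota p^\star$.

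**Steps and slopes.** The *feasible steps* at a point $p$ of a convex set $C$ are the vectors $v$ with $p+sv\in C$ for some $s>0$. Equivalently, they are the positive multiples of the differences $q-p$ with $q\in C$. The slope of entropy along a feasible step is
$$D_vH(p)=\lim_{s\downarrow0}\frac{H(p+sv)-H(p)}{s}.$$
Scaling $v$ by a positive factor scales the slope by that factor, so each sign condition below need only be checked on the differences $q-p$. The point $p$ is in the *relative interior* of $C$ if $-v$ is feasible whenever $v$ is. We allow infinite slopes, with the conventions $\log(1/0)=+\infty$ and $0\cdot\infty=0$.

## 3 Testing the even split directly

### 3.1 Halving a probability adds log 2 to its slope

All proofs are in Appendix A. We begin with two standard facts.

**Lemma 1 (Slope of entropy and first-order test).** *Let $C\subseteq\Delta_d$ be convex and let $p\in C$. For every step $v$ feasible at $p$,*
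$$D_vH(p)=\sum_i v_i\log\frac1{p_i}\ \in(-\infty,+\infty].\tag{1}$$
*The point $p$ maximizes $H$ on $C$ if and only if none of these slopes is positive.*

At an even split, agent $k$ and its copy have the same coefficient $\log(2/p_k)$ in (1). A step $u$ in the duplicated game therefore affects the slope only through the merged step $v=\pi u$:
$$D_uH(\iota p)=D_vH(p)+v_k\log 2.\tag{2}$$
By (2), the first-order test in the duplicated game is already the criterion.

**Theorem 1 (Invariance criterion; Anonymous, 2026, Theorem 2).** *Let $A$ be antisymmetric, let $k$ be any agent, and put $p^\star=p^\star(A)$.*

*(a) A copy of $k$ leaves the equilibrium in place if and only if*
$$D_vH(p^\star)+v_k\log 2\le 0\quad\text{for all steps } v \text{ feasible at } p^\star \text{ in } \mathcal P(A).\tag{3}$$
*All slopes in (3) are finite.*

*(b) Condition (3) holds if $p^\star$ maximizes $p_k$ on $\mathcal P(A)$, and in particular if $p_k$ is constant on $\mathcal P(A)$.*

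*(c) If $p^\star$ is in the relative interior of $\mathcal P(A)$, then (3) holds if and only if $p_k$ is constant on $\mathcal P(A)$.*

To see all three parts, change the opening example so that agent 3 scores $c\ge0$ against agent 2. The equilibria are the points $(t,1-t,0)$ with $c/(1+c)\le t\le1$, and $p^\star$ has $t=\max\{1/2,\,c/(1+c)\}$. For $c<1$ this point is in the relative interior, so by (c) a copy of either agent 1 or agent 2 moves it. For $c\ge1$ it gives agent 2 the largest possible probability, so by (b) a copy of agent 2 leaves it in place. In that range the only nonzero feasible step, up to scale, is $v=(1,-1,0)$, and its slope is $-\log c$. By (a), a copy of agent 1 leaves the equilibrium in place exactly when $c\ge2$. The boundary case $c=2$ is the mechanism that Anonymous (2026, Appendix I.2) observe in an English football season.

### 3.2 The earlier ingredients follow afterwards

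Identity (2) holds at every equilibrium $p$, and its right side is the slope of $H(p)+p_k\log2$. The even split of the maximizer of that function therefore passes the first-order test. The same holds with more copies.

**Corollary 1 (Tilt formula; Anonymous, 2026, Theorem 1).** *Replace each agent $i$ of an antisymmetric $A$ by $m_i\ge1$ exact copies that draw one another, counting the original. Let $p^\dagger$ be the unique maximizer of $H(p)+\sum_i p_i\log m_i$ on $\mathcal P(A)$. The maximum-entropy equilibrium of the new game gives $p_i^\dagger/m_i$ to each copy of $i$.*

A maximizer has no slope equal to $+\infty$. By (1), this determines the support of $p^\star$ and makes (3) a linear condition.

**Corollary 2 (Support and linear program; Anonymous, 2026, Lemma 3(a) and Appendix A.3).** *For antisymmetric $A$, the agents with $p^\star_i>0$ are exactly the essential ones. Let $\ell_i=\log(1/p_i^\star)$ for these agents and $\ell_i=0$ for the rest, and put $w=\ell+(\log2)\mathbf e_k$. Then (3) holds if and only if $p^\star$ maximizes $w^\top q$ over $q\in\mathcal P(A)$.*

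The last corollary lets one apply Theorem 1(c) by looking at the ratings.

**Corollary 3 (Strict losers; Anonymous, 2026, Corollary 1).** *Let $A$ be antisymmetric, with $(Ap^\star)_i<0$ for every inessential $i$. A copy of $k$ leaves the equilibrium in place if and only if $p_k$ is constant on $\mathcal P(A)$.*

## 4 What the direct test saves

Table 1 lists the steps of the earlier proof, which occupies Appendices A.1 and A.2 of Anonymous (2026).

**Table 1:** Three intermediate results drop out of the proof of the criterion. Numbers in the left column are those of Anonymous (2026).

| step in the earlier proof | in this proof |
|---|---|
| equilibria of the duplicated game (Lemma 1) | read off from $A'=\pi^\top A\pi$ |
| entropy of an arbitrary split, and the best split (Lemma 2) | not needed |
| two-stage maximization giving the tilt formula (Theorem 1) | not needed |
| support of $p^\star$, by a perturbation and a mean-value estimate (Lemma 3(a)) | not needed |
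| slope formula on that support (Lemma 3(b)) | formula (1), valid at every point |
| first-order test for the tilted objective | first-order test for $H$, with identity (2) |
| sufficient conditions and interior case | the same sign arguments |

The earlier proof is already elementary, and the gain is in the number of things to be proved. It has two sources. First, the order of operations changes. Entropy depends on how probability is divided between an agent and its copy, but its slope at the even split does not depend on how a step is divided. Differentiating first thus leaves no division to optimize over.

Second, zero probabilities need no preparation. The earlier support lemma uses the infinite slope of $-x\log x$ at zero to show that feasible steps avoid the zero coordinates. We use the same fact only as a value in (1). Both the first-order test and (2) remain true when that value occurs, so the proof of Theorem 1 never mentions essential agents.

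## 5 Related work

**Copies in game-theoretic rating.** Balduzzi et al. (2018, Lemma 1) showed that the equilibria of the duplicated game are the splits of the original ones, a fact we rederive at the start of our proof. Liu et al. (2025, Section 3.3) note that maximizing Shannon entropy shifts probability toward cloned actions, and they design an affinity entropy to prevent it. Hirota (2026) studies copies observed with sampling noise. The closest work is Anonymous (2026), from which we take the statements and the short deductions of parts (b) and (c) from part (a). We do not revisit their results on rating changes, near copies or continuity.

**Maximum entropy on a convex set.** By (1), the first-order test says that $\sum_i q_i\log(1/p_i)\le H(p)$ for all $q\in C$. In this form it is classical. It is the inequality of Csiszár (1975) for an information projection of the uniform distribution, and the equilibrium condition in the code-length game of Topsøe (1979); see also Grünwald & Dawid (2004). In that language, (2) says that naming one of two copies costs one extra bit. It is also well known that refining outcomes can change a maximum-entropy distribution (Halpern & Koller, 2004). For linear equality constraints, Grünwald (2000, Example 1 and Theorem 2) expresses such a refinement as a change of reference measure, which anticipates the tilt formula. Our proofs invoke none of these results.

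## 6 Conclusion

To decide whether an exact copy leaves the maximum-entropy equilibrium of an antisymmetric game in place, it suffices to differentiate entropy at the even split. Each slope there is an original slope plus $v_k\log2$. The criterion says that none of these slopes is positive, and the tilt formula is the same test applied at the tilted maximizer.

## Reproducibility statement

Appendix A proves every numbered statement. No result depends on data or numerical computation.

## Disclosure of generative AI use

An AI model developed the proof and wrote this paper. The proofs have not been checked by a proof assistant.

## A Proofs

Appendix A.1 proves the criterion from the definitions of Section 2. Appendix A.2 proves the corollaries, none of which is used in A.1.

### A.1 The criterion

**Restatement (Lemma 1).** *At a point $p$ of a convex set $C\subseteq\Delta_d$, every feasible step $v$ has $D_vH(p)=\sum_i v_i\log(1/p_i)\in(-\infty,+\infty]$. The point $p$ maximizes $H$ on $C$ if and only if no such slope is positive.*

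*Proof.* The $i$-th term of $H(p+sv)$ has right derivative $v_i\log(1/p_i)-v_i$ at $s=0$. For $p_i>0$ this is the chain rule. For $p_i=0$ we have $v_i\ge0$, and the difference quotient is either $0$ or $v_i\log\frac1{sv_i}\to+\infty$. Summing and using $\sum_i v_i=0$ gives (1).

At a maximizer no difference quotient is positive, so no slope is. Conversely, concavity gives $H(q)-H(p)\le D_{q-p}H(p)$ for every $q\in C$. □

**Restatement (Theorem 1).** *Let $A$ be antisymmetric and $A'=\operatorname{dup}_kA$. (a) $p^\star(A')=\iota p^\star$ if and only if $D_vH(p^\star)+v_k\log2\le0$ for all $v$ feasible at $p^\star$, and these slopes are finite. (b) The condition holds if $p^\star$ maximizes $p_k$ on $\mathcal P(A)$, in particular if $p_k$ is constant there. (c) For $p^\star$ in the relative interior, it holds if and only if $p_k$ is constant on $\mathcal P(A)$.*

*Proof.* (a) The vector $A'y=\pi^\top(A\pi y)$ is $A\pi y$ with its $k$-th entry repeated. So $y\in\Delta_{n+1}$ lies in $\mathcal P(A')$ exactly when $\pi y\in\mathcal P(A)$. Since $\pi\iota$ is the identity, $\iota$ maps $\mathcal P(A)$ into $\mathcal P(A')$ and $\pi$ maps $\mathcal P(A')$ onto $\mathcal P(A)$.

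For $p\in\mathcal P(A)$ and $y\in\mathcal P(A')$, put $u=y-\iota p$ and $v=\pi u=\pi y-p$. Formula (1) gives (2):
$$D_uH(\iota p)=\sum_{i\le n,\ i\ne k}u_i\log\frac1{p_i}+(u_k+u_{n+1})\log\frac2{p_k}=D_vH(p)+v_k\log2 .$$
This is also valid when $p_k=0$, since then $u_k,u_{n+1}\ge0$ and no infinities cancel.

As $y$ runs over $\mathcal P(A')$, the step $v$ runs over all differences $q-p$ with $q\in\mathcal P(A)$. At $p=p^\star$, the first-order test for $\iota p^\star$ on $\mathcal P(A')$ is therefore exactly (3). Lemma 1 applied to $\mathcal P(A)$ gives finiteness:
$$-\infty<D_vH(p^\star)\le0\quad\text{for every feasible } v.\tag{4}$$

(b) If $p^\star$ maximizes $p_k$, every feasible $v$ has $v_k\le0$, so (4) implies (3).

(c) Let $q\in\mathcal P(A)$ and $v=q-p^\star$. Both $v$ and $-v$ are feasible. Their slopes are finite and nonpositive by (4), and opposite by (1), so both are zero. If (3) holds, it gives $\pm v_k\le0$, that is, $q_k=p_k^\star$. The other direction is (b). □

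### A.2 The corollaries

**Restatement (Corollary 1).** *With $m_i\ge1$ exact copies of each agent $i$, the maximum-entropy equilibrium is the even split of the unique maximizer $p^\dagger$ of $G(p)=H(p)+\sum_i p_i\log m_i$ on $\mathcal P(A)$.*

*Proof.* The function $G$ is continuous and strictly concave, so $p^\dagger$ exists and is unique. Let $f(j)$ be the original agent behind entrant $j$. Extend the two maps by $(\pi y)_i=\sum_{f(j)=i}y_j$ and $(\iota p)_j=p_{f(j)}/m_{f(j)}$. The new game is $A'=\pi^\top A\pi$, and $(A'y)_j=(A\pi y)_{f(j)}$. Hence a distribution $y$ lies in $\mathcal P(A')$ exactly when $\pi y\in\mathcal P(A)$, and in particular $\iota p^\dagger\in\mathcal P(A')$.

For $y\in\mathcal P(A')$, put $u=y-\iota p^\dagger$ and $v=\pi y-p^\dagger$. By (1),
$$D_uH(\iota p^\dagger)=\sum_i\sum_{f(j)=i}u_j\log\frac{m_i}{p_i^\dagger}=D_vH(p^\dagger)+\sum_i v_i\log m_i=D_vG(p^\dagger)\le0 .$$
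No infinities cancel, because $u_j\ge0$ whenever $p^\dagger_{f(j)}=0$. The last inequality holds because $p^\dagger$ maximizes $G$. Lemma 1 now gives $p^\star(A')=\iota p^\dagger$. □

**Restatement (Corollary 2).** *The support of $p^\star$ is the set of essential agents, and (3) holds if and only if $p^\star$ maximizes $w^\top q$ on $\mathcal P(A)$.*

*Proof.* Agents in the support of $p^\star$ are essential by definition. If an equilibrium $q$ had $q_i>0=p_i^\star$, formula (1) would give $D_{q-p^\star}H(p^\star)=+\infty$, contradicting (4). Thus each $v=q-p^\star$ vanishes outside the support of $p^\star$, and by (1) the left side of (3) equals $w^\top(q-p^\star)$. □

**Restatement (Corollary 3).** *If $(Ap^\star)_i<0$ for every inessential $i$, a copy of $k$ leaves the equilibrium in place if and only if $p_k$ is constant on $\mathcal P(A)$.*

*Proof.* Let $q\in\mathcal P(A)$. Every term of $\sum_i p_i^\star(Aq)_i$ is nonpositive, and by antisymmetry the sum equals $-q^\top Ap^\star\ge0$. So every term vanishes, and by Corollary 2 we get $(Aq)_i=0$ for each essential $i$. This applies to $q=p^\star$ as well.

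Put $z=p^\star-s(q-p^\star)$ with $s>0$ small. Then $z\in\Delta_n$, because $q$ vanishes wherever $p^\star$ does. Also $(Az)_i=0$ for essential $i$, and $(Az)_i<0$ for inessential $i$ by the hypothesis and continuity. Hence $z\in\mathcal P(A)$. So $p^\star$ is in the relative interior, and Theorem 1(c) applies. □
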